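# Matrix completion under unknown heterogeneous noise via block Krylov spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for noisy matrix completion are usually stated in terms of a single noise level, although the reliability of an entry often depends on its row and column. We study an incoherent $m\times n$ matrix of rank $r$ whose entries are observed with probability $p$, under independent noise with unknown variances $\sigma_{ij}^2$. The variances need only be approximately constant on an unknown system of blocks. We construct an estimator satisfying $\sum_{ij}(\widehat M-M_0)_{ij}^2/\sigma_{ij}^2\le(1+o(1))\,r(m+n)/p$, and show that the constant cannot be improved even when the variances are known. The bound involves no condition number and no lower bound on the signal strength. The sample size is linear in the rank. The estimator searches over block Krylov spaces and takes exponential time. A polynomial-time variant has a condition-number-free error bound for variance profiles with no block structure.

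## 1 Introduction

### 1.1 Literature review

Recovering a low-rank matrix from a few noisy entries is a basic problem in collaborative filtering, imaging and panel data analysis. Optimal or nearly optimal rates are known for nuclear norm methods (Koltchinskii, Lounici and Tsybakov, 2011; Negahban and Wainwright, 2012), and Liu and Weng (2024) removed logarithmic factors from such bounds. Without noise, the optimal sample size has recently been determined (Hariri, 2026; Yan et al., 2026).

Less is known about constants. Chen and Yao (2024, Theorem 4.1) consider the global minimizer $\widetilde M$ of a residual spectral matching criterion. For noise with a common variance $\sigma^2$, condition number $\kappa$ and $\rho=n/m$, they obtain
$$\|\widetilde M-M_0\|_F\le(3+5\kappa)(2+2\sqrt\rho+o(1))\,\sigma\sqrt{mr/p}.\tag{1.1}$$
They leave different and unknown variances as an open problem. Chen, Fan, Ma and Yan (2019) attain the optimal constant for i.i.d. Gaussian noise. They require all singular values to lie well above the noise, and $np$ to be at least of order $\kappa^8\mu^3r^2\log^3n$, where $\mu$ is the incoherence.

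Unequal variances are allowed by Zhang, Cai and Wu (2022), Farias, Li and Peng (2022) and Yan, Chen and Fan (2024), whose estimators do not weight entries by their precision. Li, Simchi-Levi and Sun (2026) study efficient inference for individual functionals.

### 1.2 A different perspective from block random matrices

For a fully observed matrix with equal variances, weak signals are handled by singular value shrinkage (Gavish and Donoho, 2017). If $\sigma_{ij}=a_ib_j$, rescaling rows and columns restores equal variances (Leeb, 2021). For other profiles, standardizing the entries changes the rank, and this reduction fails.

Block profiles have been studied in Bayesian spiked models with fixed rank and known variances (Behne and Reeves, 2022; Guionnet et al., 2022). Pak, Ko and Krzakala (2023) give a message passing algorithm, and Bandeira et al. (2024) locate the spectral transition. Equation (3.2) below is a matrix form of the Gaussian-prior state evolution from this literature. We show that its risk is attainable for every deterministic incoherent signal, and that in standardized loss it never exceeds $r(m+n)$.

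### 1.3 Our contributions and paper organization

Theorem 4.1 improves on (1.1) in three ways.

1. The variances may be unequal and unknown, and the error at each entry is measured against that entry's own noise level.
2. The leading constant is optimal for each profile (Theorem 4.2). With equal variances, the constant in (1.1) becomes $\sqrt{1+\rho}$.
3. The condition number disappears, and singular values may lie above, at or below the detection threshold.

To our knowledge, this minimax constant was not known for non-separable profiles even with full observation and known variances.

Section 2 gives the setting, Section 3 the estimator, Section 4 the results and Section 5 the limitations. All proofs are in the Appendix.

## 2 Preliminary and motivation

### 2.1 Settings and notation

We observe $Y=P_\Omega(M_0+H)$, where $P_\Omega$ keeps the entries in $\Omega$ and sets the others to zero. We assume $\rho_0m\le n\le m$ for a fixed $\rho_0>0$. The matrix $M_0=U\Sigma V^\top$ has rank $r$ and smallest nonzero singular value $d_r$. It is $\mu$-incoherent if the rows of $U,V$ satisfy $|U_i|^2\le\mu r/m$ and $|V_j|^2\le\mu r/n$.

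We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the spectral, Frobenius, nuclear and entrywise maximum norms, and $\|\cdot\|_{2,\infty}$ for the largest row norm. With $\sigma_{ij}^2=\operatorname{Var}H_{ij}$, put
$$\|X\|_\sigma^2=\sum_{ij}\frac{X_{ij}^2}{\sigma_{ij}^2},\qquad \sigma^2=\frac1{mn}\sum_{ij}\sigma_{ij}^2,\qquad v_1=\max_j\sum_i\sigma_{ij}^2,\qquad v_2=\max_i\sum_j\sigma_{ij}^2 .$$
Let $\nu=\sqrt{\mu r/n}$ and $\tau=\sqrt{m/p}$. Let $\mathcal K(t)$ be the set of matrices $tAB^\top$, where $A,B$ have $4r$ columns, spectral norm at most $1$ and row norms at most $\nu$. Its members have row and column norms at most $t\nu$, and entries at most $t\nu^2$.

**Definition 2.1.** A variance profile is *$(K,\epsilon)$-regular* if the rows and the columns can be partitioned into classes of size at least $m/K$ such that $\log\sigma_{ij}^2$ varies by at most $\epsilon$ on each block.

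For example, let $\sigma_{ij}=g(x_i,y_j)$, with $g$ positive and continuous and with $x_i,y_j$ unobserved i.i.d. samples from compact metric spaces. For every $\epsilon$, this profile is almost surely $(K,\epsilon)$-regular for some $K$ and all large $m$.

The numbers $K,\epsilon,\rho_0$ and the exponent $A_0$ below are fixed. Constants $C,c$ and the symbols $\lesssim$, $O$, $o$ may depend on them, while $C_0$ denotes an absolute constant. An event holds *whp* if, for every fixed $D$, it has probability at least $1-m^{-D}$ for all large $m$, uniformly over the model.

### 2.2 A motivating example: a checkerboard profile

Split the rows and columns into halves. Let the variance be $1$ on the two diagonal blocks and $\gamma\ll1$ on the others. No rescaling of rows and columns makes this profile constant.

Suppose $V$ is known and each half of $V$ has Gram matrix $I/2$. To first order, unweighted regression of the rows on $V$ has risk $\frac{1+\gamma}2\,rm/p$, while weighted regression has risk $\frac{2\gamma}{1+\gamma}\,rm/p$. The ratio is unbounded as $\gamma\to0$. The difficulty is to exploit the precise entries when the blocks are unknown and the signal is too weak for $V$ to be estimated consistently.

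## 3 Methodology and algorithm

### 3.1 Proposed method

Suppose that row and column classes are given, and that $Z$ equals $M_0$ plus noise of variance $1/J_{ab}$ on block $(a,b)$. Let $n_a$ be the size of class $a$. Put $Z_{ba}=Z_{ab}^\top$ and $J_{ba}=J_{ab}$. For a class $a$, sums over $b$ run over the classes on the opposite side.

Starting from $r$-dimensional *seeds* $\mathcal V_a^0\subset\mathbb R^a$, define
$$\mathcal V_a^{k+1}=\mathcal V_a^k+\sum_bZ_{ab}\mathcal V_b^k.\tag{3.1}$$
Let $\Pi_a^k$ be the projection onto $\mathcal V_a^k$. We approximate the block $M_{ab}$ of $M_0$ by $\Pi_a^kM_{ab}\Pi_b^k$. A slight overlap between the seeds and the signal suffices. Such seeds occur in a short enough list that a small held-out sample can select among them.

To describe the error, choose $X_a\in\mathbb R^{n_a\times r}$ with orthonormal columns whose span contains the columns of the corresponding part of $U$ or $V$. Then $M_{ab}=X_aT_{ab}X_b^\top$ with $T_{ba}=T_{ab}^\top$. For a family $Q$ of $r\times r$ matrices $0\preceq Q_a\preceq I$, set
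$$\Lambda_a(Q)=\frac1{n_a}\sum_bJ_{ab}T_{ab}Q_bT_{ba},\qquad \mathcal R_{ab}(Q)=\|T_{ab}\|_F^2-\operatorname{tr}(Q_aT_{ab}Q_bT_{ba}).$$
For $\delta>0$, let $Q^*$ solve
$$Q_a^*=I-\big((1+\delta)I+\Lambda_a(Q^*)\big)^{-1}.\tag{3.2}$$
A solution exists, because iterating this monotone map from zero gives a bounded increasing sequence. The role of $\delta$ is that of the small side information used in Bayesian analyses (Deshpande, Abbe and Montanari, 2017). The estimator does not use $Q^*$.

### 3.2 Algorithm

Give each observed entry an independent uniform label in $[0,p]$. For the analysis, give each unobserved entry one in $(p,1]$. Suppose the entries with labels at most $u$ have been used, and call them the old set $\mathcal O$. A *batch of rate $q$* is the set $\mathcal B$ of entries with labels in $(u,u+q(1-u)]$. Given the past, it contains each entry outside $\mathcal O$ independently with probability $q$, with fresh noise.

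For a current estimate $M$, let $Z(M,\mathcal B)$ equal $Y$ on $\mathcal O$ and $M+q^{-1}P_{\mathcal B}(Y-M)$ elsewhere. Then
$$Z(M,\mathcal B)-M_0=q^{-1}P_{\mathcal B}H+(q^{-1}P_{\mathcal B}-P_{\mathcal O^c})(M_0-M)+P_{\mathcal O}H.\tag{3.3}$$
Let $\mathcal T_\lambda$ delete the singular values not exceeding $\lambda$. Write $x\approx_cy$ if $|\log(x/y)|\le c\epsilon$.

The inputs are $r,\mu,p,K$, an accuracy $\epsilon\le1/20$, and a number $L\ge\log m$. Put
$$q_0=\nu^2L^{10},\quad q_1=pL^{-14},\quad \omega=\frac{\sqrt m}{\nu L},\quad \delta=\frac{\epsilon^4}{K^3},\quad k_*=1+\Big\lceil\frac2\delta\log\frac2\epsilon\Big\rceil .$$
Output zero if any step is impossible.

**Step 1 (pilot).** Let $\hat s(M)$ be the root mean square of $Y-M$ over a new batch of rate $q_0$. Start with $M=0$ and $t=2m\hat s(0)$, and repeat:

- Compute $\hat s=\hat s(M)$. If $t\le\omega\hat s$, set $\hat\sigma=\hat s$ and stop.
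- Otherwise take a new batch of rate $q_0$, replace $M$ by $\mathcal T_{t/L}(Z(M,\mathcal B))$, and halve $t$.

With a new batch of rate $q_1$, set $M^{\rm p}=\mathcal T_{\hat\sigma L^{10}\tau}(Z(M,\mathcal B))$ and $t_1=\hat\sigma L^{11}\tau$.

**Step 2 (classes).** Each part uses a new batch of rate $q_1$ and the statistics
$$\hat v(F)=\frac1{q_1|F|}\sum_{(i,j)\in F\cap\mathcal B}\min\{(Y-M^{\rm p})_{ij}^2,\,L^8\hat\sigma^2\}.$$

(a) Find classes of size at least $m/K$ and numbers $g_{ab}$ such that $\hat v(a'\times b')\approx_1g_{ab}$ for all $a'\subset a$ and $b'\subset b$ of size at least $mL^{-5}$.

(b) Say that row $i$ *fits* class $a$ if $\hat v(\{i\}\times b)\approx_5g_{ab}$ for all $b$. Move each row that does not fit its class to a class that it fits. Simultaneously do the same for columns.

(c) On each new block, put $S_{ab}=e^{34\epsilon}g_{ab}$ and
$$x_{ij}=\frac{\big(S_{ab}-\hat v(\{i\}\times b)\big)\big(S_{ab}-\hat v(a\times\{j\})\big)}{S_{ab}-\hat v(a\times b)}.$$

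**Step 3 (main sample).** Let $p_*=(p-u)/(1-u)$. Split the remaining observations into a batch $\mathcal B_1$ of rate $q=(1-\epsilon)p_*$ and the rest $\mathcal B_2$. Form $Z_1=Z(M^{\rm p},\mathcal B_1)$ and $Z_2=Z(M^{\rm p},\mathcal B_2)$ with the same old set and with rates $q$ and $\epsilon p_*$. Let $\check M$ be the best rank-$r$ approximation of $Z_1$.

**Step 4 (Krylov spaces).** Obtain $Z$ by adding to $Z_1$ independent symmetric signs $\pm\sqrt{x_{ij}/q}$, and put $J_{ab}=q/S_{ab}$. For each class draw a uniformly random subspace $\mathcal U_a\subset\mathbb R^a$ of dimension $\lceil4\delta n_a\rceil$. Take a $1/2$-net of its $r$-dimensional subspaces, in spectral distance between projections. A volume bound allows size at most $9^{r\dim\mathcal U_a}$. For every choice of seeds from these nets, run (3.1) for $k_*$ steps.

**Step 5 (selection).** Fix a block $(a,b)$. For every choice of seeds, take a minimal $\hat\sigma$-net of the Frobenius ball of radius $\|M^{\rm p}\|_F+2t_1\sqrt r$ in $\mathcal V_a^{k_*}\otimes\mathcal V_b^{k_*}$. Project all these candidates onto the set of $(a,b)$ blocks of the convex set
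$$\mathcal C=\{M\in M^{\rm p}+\operatorname{conv}\mathcal K(t_1):\ \|M-\check M\|_*\le rL^2\hat\sigma\tau\}.$$
Let $\widehat M_{ab}$ be the projected candidate closest to $(Z_2)_{ab}$ in Frobenius norm.

## 4 Theoretical results

The following assumptions are in force throughout.

**Assumption 1.** The $H_{ij}$ are independent and centered, with $\sigma_{ij}\ge\sigma/L$ and $\mathbb E\exp(|H_{ij}|/(L\sigma))\le2$.

**Assumption 2.** $M_0$ has rank $r$, is $\mu$-incoherent, and satisfies $\|M_0\|\le m^{A_0}\sigma$ for a fixed $A_0\ge4$.

**Assumption 3.** Entries are observed independently of each other and of $H$, with probability $p\ge\mu rL^{50}/n$.

For a fixed aspect ratio and $L=\log m$, these follow from the assumptions of Chen and Yao, whose logarithmic exponent is a sufficiently large constant. In particular, their Assumption 1(c) gives $\|M_0\|\lesssim m^{3/2}\sigma$. A larger $L$ allows polynomially large ratios between variances.

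### 4.1 Statistical properties of the preliminary steps

**Lemma 4.1.** Whp, Step 1 stops after $O(\log m)$ rounds, $\hat\sigma=(1+o(1))\sigma$, and $M_0-M^{\rm p}\in\mathcal K(t_1)$.

Iterating on fresh samples to avoid the condition number follows Jain and Netrapalli (2015). The proof uses a leave-one-out argument in the spirit of Abbe et al. (2020).

**Proposition 4.1.** Steps 1 and 3 alone run in polynomial time. With no regularity condition on the profile, whp
$$\|\check M-M_0\|_F\le9\sqrt{r\max(v_1,v_2)/p}.$$

In the remaining upper bounds the profile is $(K,\epsilon)$-regular.

**Lemma 4.2.** Whp, the classes from Step 2 have size at least $m/(2K)$, and on every block
$$\sigma_{ij}^2\le S_{ab}\le e^{67\epsilon}\sigma_{ij}^2,\qquad 0<x_{ij}\lesssim S_{ab}.$$
Every row average and column average of $\sigma_{ij}^2+x_{ij}$ within the block equals $(1+o(1))S_{ab}$.

### 4.2 Statistical properties of the block Krylov estimator

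The first lemma shows that a bounded number of Krylov steps reaches the risk given by (3.2), whatever the singular values are.

**Lemma 4.3.** Whp, some choice of seeds satisfies, for all blocks,
$$\|M_{ab}-\Pi_a^{k_*}M_{ab}\Pi_b^{k_*}\|_F^2\le(1+2\epsilon)^2\,\mathcal R_{ab}(Q^*).$$

The second is a deterministic inequality that produces the constant.

**Lemma 4.4.** Let the positive numbers $n_a,J_{ab}$ and the matrices $T_{ab}$ be arbitrary. If $0\prec Q_a\prec I$ and $I-Q_a\preceq(I+\Lambda_a(Q))^{-1}$ for all classes $a$, then
$$\sum_{\text{blocks }(a,b)}J_{ab}\mathcal R_{ab}(Q)\le r\sum_{\text{classes }a}n_a.$$

The third bounds the cost of the search.

**Lemma 4.5.** Whp, for all blocks,
$$\|\widehat M_{ab}-M_{ab}\|_F^2\le(1+C_0\epsilon)\mathcal R_{ab}(Q^*)+\frac{C_0\epsilon\, rm}{K^3J_{ab}}.$$

**Theorem 4.1.** Let Assumptions 1–3 hold and let the profile be $(K,\epsilon)$-regular. Then whp
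$$\sum_{ij}\frac{(\widehat M-M_0)_{ij}^2}{\sigma_{ij}^2}\le(1+C_0\epsilon)\frac{r(m+n)}p,\tag{4.1}$$
$$\|\widehat M-M_0\|_F^2\le(1+C_0\epsilon)\frac{r(v_1+v_2)}p.\tag{4.2}$$
If also $d_r\ge L^4\sigma\sqrt{m/p}$, then whp
$$p\|\widehat M-M_0\|_F^2\le(1+C_0\epsilon)\,\mathcal G+C_0\epsilon\, r(v_1+v_2),\tag{4.3}$$
where
$$\mathcal G=\sum_i\operatorname{tr}\Big[\Big(\sum_j\sigma_{ij}^{-2}V_jV_j^\top\Big)^{-1}\Big]+\sum_j\operatorname{tr}\Big[\Big(\sum_i\sigma_{ij}^{-2}U_iU_i^\top\Big)^{-1}\Big].$$

**Remark 4.1.** The quantity $\mathcal G/p$ is the first-order risk of the weighted regressions of Section 2.2, for rows and columns together. Those regressions know the variances and the opposite singular subspace.

Now consider a family of profiles that, for each $\epsilon$, is $(K(\epsilon),\epsilon)$-regular once $m\ge m_0(\epsilon)$. Letting $\epsilon$ decrease slowly enough replaces $C_0\epsilon$ by $o(1)$. Constant profiles form such a family, which gives the direct comparison with (1.1).

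**Corollary 4.1.** If all variances equal $\sigma^2$, then whp
$$\|\widehat M-M_0\|_F\le\big(\sqrt{1+\rho}+o(1)\big)\,\sigma\sqrt{mr/p}.$$

### 4.3 Optimality of the constant

**Theorem 4.2.** Let the noise be Gaussian with any known profile allowed by Assumption 1, and let $\mu\ge3$ and $0<\epsilon<1/3$. For large $m$ and every estimator $\widehat M$, some $M_0$ satisfying Assumption 2 has
$$\mathbb P\Big(\|\widehat M-M_0\|_\sigma^2\ge(1-3\epsilon)\frac{r(m+n)}p\Big)\ge\frac{\epsilon^2}{40}.$$

## 5 Discussion

For regular profiles, not knowing the variances costs nothing to first order, and weak signals are no harder than strong ones in standardized loss.

Like (1.1), Theorem 4.1 concerns an estimator defined by a global search. Steps 2(a), 4 and 5 take exponential time, and we claim polynomial time only for Proposition 4.1. We do not know whether (4.1) can be attained efficiently at growing rank. The exponent $50$ has not been optimized, and we have not treated $n/m\to0$.

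## Appendix: Proofs

### A.1 Conventions and tools

By scale equivariance take $\sigma=1$. Then $L^{-2}\le\sigma_{ij}^2\le2L^2$ and $1/m\le\nu^2\le pL^{-50}$.

We may assume $|H_{ij}|\le L^3$. Indeed, set $H_{ij}$ to zero when it exceeds this level. Restore mean zero by substituting $L^3$ or $-L^3$ on an independent event of probability $O(e^{-L^2/2})$. Whp no entry changes. The variances move by $O(e^{-L^2/3})$, which the error terms below absorb.

Statements about a batch are conditional on the past. We use three standard inequalities.

**(T1)** (Tropp, 2012.) Consider a sum of independent centered $d_1\times d_2$ matrices of norm at most $\beta$, with matrix variance at most $v$. Its norm is at most $C_0(\sqrt{vx}+\beta x)$ with probability at least $1-(d_1+d_2)e^{-x}$. We take $x=L^2$ unless stated otherwise.

**(T2)** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13.) Let $W$ be symmetric of size $d$, with independent centered entries on and above the diagonal. If these are bounded by $\beta$ and the row sums of variances are at most $v$, then $\mathbb P(\|W\|\ge3\sqrt v+x)\le de^{-cx^2/\beta^2}$.

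**(T3)** (Boucheron et al., 2005.) Let $f$ be a function of independent variables, and let $f^{(e)}$ be its value after resampling variable $e$. Put $\mathsf V=\sum_e\mathbb E'(f-f^{(e)})^2$, where $\mathbb E'$ averages over the resampling. Then $\|f-\mathbb Ef\|_s\le C_0\sqrt s\,\|\sqrt{\mathsf V}\|_s$ for $s\ge2$.

While the pilot has used $O(\log m)$ rounds, $u$ takes one of $O(\log m)$ deterministic values, and the nonzero ones are at least $q_0$. By Chernoff's bound and (T1), whp for all these values
$$\text{each row and column has at most }2um\text{ old entries},\qquad\|P_{\mathcal O}H\|\lesssim L^2\sqrt{um}.\tag{A.1}$$

### A.2 Proofs of Lemma 4.1 and Proposition 4.1

**Lemma A.1.** Let $Z=M_0+W+B$. Suppose $W$ has independent centered entries bounded by $\beta$, with row and column sums of variances at most $v$. Suppose $B$ is deterministic, with $\|B\|\le\theta$ and row and column norms at most $\theta\nu$. If $L\sqrt v+L^2\beta\le\theta$ and $\lambda/\theta$ exceeds a large constant, then whp $\mathcal T_\lambda(Z)-M_0\in\mathcal K(C\lambda)$.

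*Proof.* Let $\mathcal E$ be the symmetric dilation of $W+B$, so $\|\mathcal E\|\lesssim\theta$ whp. Write the dilation of $M_0$ as $X\Sigma_0X^\top$, with $X=\operatorname{diag}(U,V)$.

Fix a complex $z$ with $|z|=2/\lambda$, and put $X(z)=(I-z\mathcal E)^{-1}X$. Define $X^{(i)}$ in the same way after zeroing row and column $i$ of $\mathcal E$. Its $i$th row equals that of $X$. With $\mathcal E_i=\mathcal Ee_i$,
$$X(z)-X^{(i)}=z(I-z\mathcal E)^{-1}(e_i\mathcal E_i^\top+\mathcal E_ie_i^\top)X^{(i)}.$$
The matrix $X^{(i)}$ is independent of $\mathcal E_i$ and has norm at most $2$ whp. So (T1) gives $|\mathcal E_i^\top X^{(i)}|\lesssim\theta(\|X^{(i)}\|_{2,\infty}+\nu)$.

Put $h_i=\|X(z)-X^{(i)}\|_F$ and $h=\|X(z)\|_{2,\infty}$. We obtain
$$h_i\le C(\theta/\lambda)(h+h_i+\nu),\qquad h\le\nu+\max_ih_i,$$
and hence $h\le2\nu$. Apply this at $m$ equally spaced points of the circle. Since $\|dX(z)/dz\|\le4\|\mathcal E\|$, the bound $3\nu$ holds on the whole circle. Cauchy's formula gives
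$$\|\mathcal E^kX\|_{2,\infty}\le3\nu(\lambda/2)^k\qquad(k\ge0).$$

Let $(\hat X,\hat\Sigma)$ collect the eigenpairs of the dilation of $Z$ with eigenvalue above $\lambda$ in modulus. There are at most $2r$, by Weyl's inequality. The eigenvalue equation reads $\hat X=XF+R\hat\Sigma^{-1}$, where $R=\mathcal E\hat X$, and it forces $\|F\|\le2$. Iterating gives $R=\sum_{k\ge1}\mathcal E^kXF\hat\Sigma^{1-k}$, so $\|R\|_{2,\infty}\le6\nu\lambda$. Now
$$\hat X\hat\Sigma\hat X^\top-X\Sigma_0X^\top=X(F\hat\Sigma F^\top-\Sigma_0)X^\top+XFR^\top+RF^\top X^\top+R\hat\Sigma^{-1}R^\top.$$
The left side and the last three terms have norm $O(\lambda)$, so $F\hat\Sigma F^\top-\Sigma_0$ does too. The difference therefore equals $[X,R/\lambda]\,\Gamma\,[X,R/\lambda]^\top$ with $\|\Gamma\|\lesssim\lambda$. Taking its off-diagonal block proves the lemma. ∎

*Proof of Lemma 4.1.* On the first batch, $\sum Y_{ij}^2$ has mean $q_0(\|M_0\|_F^2+mn)$. Each term is at most $2\nu^4\|M_0\|^2+2L^6$, which is less than $L^{-3}$ times the mean. Chernoff's bound shows that the initial $t$ lies in $[\|M_0\|,m^{A_0+2}]$. Thus $M_0\in\mathcal K(t)$.

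Suppose $\Delta=M_0-M\in\mathcal K(t)$ and $u\l…69 tokens truncated…rac{t\sqrt r}m=o(\omega+t).$$
Hence $t\ge\omega/2$ if the loop continues. If it stops, then $t\le2\omega$ and $\hat s=1+o(1)$.

Apply Lemma A.1 to (3.3) with a rate $\bar q\in\{q_0,q_1\}$ and $B=P_{\mathcal O}H$. Here $v\lesssim(t^2\nu^2+mL^2)/\bar q$ and $\beta\le(t\nu^2+L^3)/\bar q$. By (A.1), the rows and columns of $B$ have norm $O(\nu L^{17/2}\sqrt m)$. Since $\bar q\le L^{-14}$, we may take
$$\theta\lesssim tL\nu/\sqrt{\bar q}+L^2\sqrt{m/\bar q}.$$

Inside the loop this is $O(t/L^2)$, so the new error lies in $\mathcal K(Ct/L)\subset\mathcal K(t/2)$. The loop therefore ends within $O(\log m)$ rounds, which also justifies the bound on $u$. In the last round $\theta\lesssim L^9\tau$, so the error lies in $\mathcal K(t_1)$. ∎

*Proof of Proposition 4.1.* At Step 3, with or without Step 2, $u\lesssim q_1$ and $p_*=(1-o(1))p$. By (3.3), (T1) and (A.1),
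$$Z_1=M_0+q^{-1}P_{\mathcal B_1}H+E_1,\qquad Z_2=M_0+(\epsilon p_*)^{-1}P_{\mathcal B_2}H+E_2,$$
$$\|E_1\|+\|E_2\|\lesssim t_1L\nu/\sqrt p+L^2\sqrt{q_1m}\lesssim L^{-5}\tau.\tag{A.2}$$
Then (T2) gives $\|Z_1-M_0\|\le(3+o(1))\sqrt{\max(v_1,v_2)/q}$. The matrix $\check M-M_0$ has rank at most $2r$ and norm at most $2\|Z_1-M_0\|$. The bound follows because $3\sqrt8/\sqrt{0.95}<9$. ∎

This also gives $\|\check M-M_0\|_*\lesssim rL\tau$. Thus $M_0\in\mathcal C$ whp.

### A.3 Proof of Lemma 4.2

Let $F$ be a segment of a row or column of length at least $mL^{-5}$, or a rectangle with both sides at least that long. We first compare $\hat v(F)$ with the average of $\sigma_{ij}^2$ over $F$.

The truncated square is $O(L^4)$-Lipschitz. The average of $|(M_0-M^{\rm p})_{ij}|$ over $F$ is at most $t_1\nu/\sqrt{mL^{-5}}\lesssim L^{-11}$. Together with (A.1), this bounds the bias by $O(L^{-7})$. Bernstein's inequality gives
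$$\mathbb P\big(|\hat v(F)-\mathbb E\hat v(F)|>L^{-3}\big)\le2\exp(-cq_1|F|L^{-22}).$$
The exponent is at least $cmL^4$ for rectangles and $cL^9$ for segments. There are at most $4^m$ rectangles, and parts (b) and (c) use $O(m)$ segments fixed by the past. So whp every $\hat v(F)$ used has relative error $o(1)$. In particular, the true partition is feasible in (a).

Call an index *good* if its class from (a) meets its true class in at least $mL^{-5}$ indices. At most $K^2mL^{-5}$ rows, and as many columns, are not good. Every class of either partition contains a good index.

For good $i\in a$ and good $j\in b$, part (a) gives $\sigma_{ij}^2\approx_3g_{ab}$. For any row $i$, choose a good row $i'$ in its true class, with $i'=i$ if $i$ is good. Let $a'$ be the class of $i'$ from (a). Then $\sigma_{ij}^2\approx_4g_{a'b}$ for all good $j\in b$. The other columns change a row average by only $O(L^{-3})$, so $i$ fits $a'$. Thus (b) is possible and good indices do not move, which proves the size bound.

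If $i$ ends in class $a$, then $g_{ab}\approx_{10}g_{a'b}$ for all $b$. By symmetry, $\sigma_{ij}^2\approx_{14}g_{ab}$ on a new block whenever $i$ or $j$ is good. For general $(i,j)\in a\times b$, choose a good $i''\in a$ and a good $j'$ in the true class of $j$. If $j'\in b'$, then
$$\sigma_{ij}^2\approx_1\sigma_{ij'}^2\approx_{14}g_{ab'}\approx_3\sigma_{i''j'}^2\approx_1\sigma_{i''j}^2\approx_{14}g_{ab}.$$
This proves the bounds on $S_{ab}$.

All three differences defining $x_{ij}$ now lie in $[cS_{ab},S_{ab}]$. The average of $x_{ij}$ over $j\in b$ is exactly $S_{ab}-\hat v(\{i\}\times b)$, and likewise for columns. The remaining claims follow. ∎

### A.4 Proof of Lemma 4.3

Put $w_a=n_a/m$. A *path* is a sequence $\pi=(a_0,\dots,a_k)$ of classes on alternating sides. For a block matrix $W$, put $W_\pi=W_{a_0a_1}\cdots W_{a_{k-1}a_k}$ and $W_{(a)}=I$. Define $c_{(a)}=1$ and, for $k\ge1$,
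$$c_\pi=w_{a_1}\sum_{l:\,(a_l,a_{l+1})=(a_1,a_0)}c_{(a_1,\dots,a_l)}\,c_{(a_{l+1},\dots,a_k)}.\tag{A.3}$$
Note that $c_\pi=0$ unless $a_0=a_k$.

**Lemma A.2.** Let $W$ be the dilation of a matrix with independent centered entries bounded by $\beta$, where $\beta^2rL^2\to0$. Suppose $\sum_{j\in b}\mathbb EW_{ij}^2=w_b+o(1)$ uniformly over $i$ on the side opposite to $b$. For a fixed path $\pi$ and deterministic $B,B'$ with at most $2r$ orthonormal columns, whp
$$\|B^\top(W_\pi-c_\pi I)B'\|=o(1).$$

*Proof.* Fix unit vectors $x,y$ and let $f=x^\top W_\pi y$. Put $s=rL^2$. Write $\Theta$ for quantities bounded by $C(1+\|W\|)^C$. By (T2), $\|\Theta\|_s=O(1)$. Extending vectors by zero, set
$$\xi_i=\sum_l|(W_{(a_0,\dots,a_l)}^\top x)_i|,\qquad\zeta_i=\sum_l|(W_{(a_l,\dots,a_k)}y)_i|.$$
Both vectors have Euclidean norm at most $\Theta$.

*Concentration.* Change $W_{ij}=W_{ji}$ by $h_{ij}$, with $|h_{ij}|\le2\beta$. Expanding the product shows that $f$ changes by at most
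$$|h_{ij}|(\xi_i\zeta_j+\xi_j\zeta_i)+\Theta h_{ij}^2(\xi_i+\xi_j)(\zeta_i+\zeta_j).$$
Under resampling, $\sum_j\mathbb E'h_{ij}^4\le4\beta^2(\|W\|^2+C)$. Hence $\mathsf V\le\Theta\beta^2$, and (T3) gives $\|f-\mathbb Ef\|_s\lesssim\beta\sqrt s=o(1)$.

*Mean.* We show by induction on $k$ that $\mathbb Ef=c_\pi x^\top y+o(1)$, uniformly in $x,y$. Write $f=\sum_{i\in a_0,j\in a_1}x_iW_{ij}g_j$ with $g=W_{(a_1,\dots,a_k)}y$, and put $v_{ij}=\mathbb EW_{ij}^2$. Over all admissible values of $W_{ij}$, the same expansion bounds $|\partial_{ij}^2g_j|$ by $\Theta(\zeta_i+\zeta_j)$. Taylor's formula gives
$$\mathbb E[W_{ij}g_j]=v_{ij}\mathbb E\,\partial_{ij}g_j+O\big(\beta v_{ij}\mathbb E[\Theta(\zeta_i+\zeta_j)]\big).$$
The matrix $(v_{ij})$ has bounded row and column sums, so the remainders contribute $O(\beta)$ to $\mathbb Ef$.

Differentiate the factor $W_{a_la_{l+1}}$, and put $G=W_{(a_1,\dots,a_l)}$ and $z=W_{(a_{l+1},\dots,a_k)}y$. There are two nonzero cases.

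- If $(a_l,a_{l+1})=(a_0,a_1)$, the contribution is $\mathbb E\sum v_{ij}x_iG_{ji}z_j$. This is $O(\beta)$, by Cauchy–Schwarz and $v_{ij}\le\beta^2$.
- If $(a_l,a_{l+1})=(a_1,a_0)$, it is $\mathbb E\sum_ix_iz_i\sum_jv_{ij}G_{jj}$. By induction and concentration, $\max_j|G_{jj}-c_{(a_1,\dots,a_l)}|\to0$ in mean square.

The second case yields exactly (A.3), which completes the induction.

Markov's inequality now gives $f=c_\pi x^\top y+o(1)$ outside probability $e^{-s}$. A union bound over $1/4$-nets, with at most $9^{4r}$ pairs, proves the lemma. ∎

*Proof of Lemma 4.3.*

*The seeds.* Since $r=o(m)$, concentration for random projections and a net in $\mathbb R^r$ give $X_a^\top\Pi_{\mathcal U_a}X_a\succeq2\delta I$ whp. Choose $\mathcal V_a^0$ within distance $1/2$ of the span of $\Pi_{\mathcal U_a}X_a$. Then $X_a^\top\Pi_a^0X_a\succeq\delta I$. This choice is independent of the randomness in Step 3 and of the added signs. Let $B_a$ be an orthonormal basis of $\mathcal F_a^0=\mathcal V_a^0+\operatorname{span}X_a$.

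*Nearly orthogonal coordinates.* Put $N_{ab}=\sqrt{J_{ab}/m}\,(Z-M_0)_{ab}$. By Lemma 4.2, (A.1) and (A.2), $N$ is within $o(1)$ in norm of a matrix satisfying Lemma A.2 with $\beta\lesssim L^4/\sqrt{mp}$. That matrix has bounded norm whp, so the conclusion of the lemma holds for $N$.

We use the Fock model for block random matrices (Shlyakhtenko, 1996). Take orthogonal vectors $e_\pi$ with $|e_\pi|^2=w_{a_0}\cdots w_{a_{k-1}}$, and define
$$s_{ab}\,e_{(b,c,\dots)}=e_{(a,b,c,\dots)}+1\{c=a\}\,w_b\,e_{(c,\dots)},\qquad s_{ab}\,e_{(b)}=e_{(a,b)}.$$
Then $s_{ab}^*=s_{ba}$. The moments $\langle e_{(a_0)},s_\pi e_{(a_k)}\rangle$ satisfy (A.3): the leftmost factor must delete a class, and we sum over the factor that inserted it.

Define matrices $\Phi_\pi$ by $\Phi_{(a)}=B_a$ and the same recursion, with $N_{ab}$ in place of $s_{ab}$. For paths with the same first class and at most $k_*$ steps, Lemma A.2 gives
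$$\Phi_\pi^\top\Phi_{\pi'}=\langle e_\pi,e_{\pi'}\rangle I+o(1).$$
In particular, their columns are linearly independent. Let $\mathcal F_a^k$ be the span of those with first class $a$ and at most $k$ steps.

On $\mathcal F_b^{k_*-1}$ we have the exact decomposition $N_{ab}=\ell_{ab}+\partial_{ab}$, corresponding to the two terms of the recursion. It satisfies
$$\partial_{ca}\mathcal F_a^0=0,\qquad\partial_{ca}\ell_{ab}=1\{c=b\}\,w_aI.\tag{A.4}$$
For $y\in\mathcal F_a^0$ and $z_b\in\mathcal F_b^{k_*-1}$, near orthogonality gives, with $\eta=o(1)$,
$$\Big|y+\sum_b\ell_{ab}z_b\Big|^2\le(1+\eta)\Big(|y|^2+w_a\sum_b|z_b|^2\Big).\tag{A.5}$$

*One Krylov step.* We claim that $\mathcal V_a^k\subset\mathcal F_a^k$ and $\partial_{ca}\mathcal V_a^k\subset\mathcal V_c^k$. This is clear for $k=0$. If it holds at step $k$, then
$$\mathcal V_a^{k+1}=\mathcal V_a^k+\sum_b\big(M_{ab}+\sqrt{m/J_{ab}}\;\ell_{ab}\big)\mathcal V_b^k.\tag{A.6}$$
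The range of $M_{ab}$ lies in $\mathcal F_a^0$, so (A.4) proves the claim at step $k+1$.

Put $Q_a^k=X_a^\top\Pi_a^kX_a$. For a fixed $a$, let
$$\Lambda=\Lambda_a(Q^k),\qquad R=(I-\Pi_a^0)X_a,\qquad\Xi=\frac1{n_a}\sum_b\sqrt{mJ_{ab}}\;\ell_{ab}\Pi_b^kX_bT_{ba}.$$
By (A.6), the columns of $X_a\Lambda+\Xi$ lie in $\mathcal V_a^{k+1}$, and hence so do those of $R\Lambda+\Xi$. Let $G=((1+\delta)I+\Lambda)^{-1}$. Modulo $\mathcal V_a^{k+1}$, the matrix $X_a$ equals
$$R-(R\Lambda+\Xi)G=(1+\delta)RG-\Xi G.$$
Since $R^\top R\preceq(1+\delta)^{-1}I$, inequality (A.5) yields
$$I-Q_a^{k+1}\preceq(1+\eta)\big((1+\delta)I+\Lambda_a(Q^k)\big)^{-1}.\tag{A.7}$$
The error here is multiplicative, so large singular values do not amplify it.

*Convergence.* The function $\phi(x)=(\delta+x)/(1+\delta+x)$ is concave and lies between $\phi(0)$ and $1$ for $x\ge0$. Therefore
$$\phi(\theta x)\ge[\theta+(1-\theta)\phi(0)]\,\phi(x)\qquad(0\le\theta\le1).$$
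Suppose $Q^k\succeq\theta Q^*$. Since $Q_a^*=\phi(\Lambda_a(Q^*))$, inequality (A.7) gives $Q^{k+1}\succeq\theta'Q^*$ with
$$1-\theta'=\frac{1-\theta}{1+\delta}+\frac\eta{\phi(0)}.$$
Starting from $\theta=0$, we get $Q^{k_*-1}\succeq(1-\epsilon)Q^*$. One more use of (A.7) gives $I-Q_a^{k_*}\preceq(1+2\epsilon)(I-Q_a^*)$.

The squared projection error equals $\mathcal R_{ab}(Q^{k_*})$. Also,
$$\mathcal R_{ab}(Q)=\operatorname{tr}\big((I-Q_a)T_{ab}T_{ba}\big)+\operatorname{tr}\big(Q_aT_{ab}(I-Q_b)T_{ba}\big).$$
Both terms are nonnegative, so replacing $Q_b^{k_*}$ by $Q_b^*$ costs a factor at most $1+2\epsilon$. The same holds for $a$ by symmetry. ∎

### A.5 Proof of Lemma 4.4

Put $D_a=I-Q_a$, which commutes with $Q_a$. Then
$$\mathcal R_{ab}=\operatorname{tr}(D_aT_{ab}Q_bT_{ba})+\operatorname{tr}(D_bT_{ba}Q_aT_{ab})+\operatorname{tr}(D_aT_{ab}D_bT_{ba}).$$
The last term is the Frobenius inner product of $D_aQ_a^{-1/2}T_{ab}Q_b^{1/2}$ and $Q_a^{1/2}T_{ab}Q_b^{-1/2}D_b$. It is therefore at most
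$$\tfrac12\operatorname{tr}(D_a^2Q_a^{-1}T_{ab}Q_bT_{ba})+\tfrac12\operatorname{tr}(D_b^2Q_b^{-1}T_{ba}Q_aT_{ab}).$$
The hypothesis says $\Lambda_a\preceq D_a^{-1}Q_a$. Summing over blocks,
$$\sum J_{ab}\mathcal R_{ab}\le\sum_an_a\operatorname{tr}\big[(D_a+\tfrac12D_a^2Q_a^{-1})\Lambda_a\big]\le\sum_an_a\operatorname{tr}(Q_a+\tfrac12D_a)\le r\sum_an_a.\qquad∎$$

### A.6 Proof of Lemma 4.5

The held-out sample is sparse, so large entries of the candidates need separate control. The next lemma refines the random projection argument used for entrywise approximation, for example by Udell and Townsend (2019).

**Lemma A.3.** For $tm^{-2}\le\eta\le t\nu^2$, the set $\operatorname{conv}\mathcal K(t)$ has an $\eta$-net in $\|\cdot\|_\infty$ whose logarithmic size is at most $\mathcal H(\eta)=CL^3t^2\nu^2r/\eta^2$.

*Proof.* Take $t=1$. Concatenating factors writes each member as $AB^\top$, with row norms at most $\nu$ and $\|A\|_F^2,\|B\|_F^2\le4r$. Let $I_k$ index the rows of $A$ with squared norm in $(2^{-k-1}\nu^2,2^{-k}\nu^2]$. Then $|I_k|\lesssim2^kr/\nu^2$. Define $I'_l$ similarly for $B$.

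Entries on $I_k\times I'_l$ are at most $\gamma=2^{-(k+l)/2}\nu^2$. If $\gamma\le\eta$, approximate them by zero.

Otherwise $k,l\lesssim L$. The Johnson–Lindenstrauss lemma maps these rows to dimension $d=O(L\gamma^2/\eta^2)$, at most doubling norms and changing inner products by at most $\eta/2$. Round the coordinates to multiples of $m^{-C}$. The resulting block and its index sets take
$$O\big(Ld(|I_k|+|I'_l|)\big)=O\big(L^2(2^{-k}+2^{-l})\,r\nu^2/\eta^2\big)$$
bits to describe. Summing over $k,l\lesssim L$ proves the lemma. ∎

*Proof of Lemma 4.5.* Fix a block and write $J=J_{ab}\le pL^2$. The Krylov spaces have dimension $O(r)$. The list of candidates therefore has logarithmic size at most
$$C_0\delta rm+O(r^2\log m)\le2C_0\delta rm.$$
Since $M_0\in\mathcal C$, projection does not increase a candidate's error. By Lemma 4.3, the best projected candidate $\Gamma_*$ has error
$$e_*\le(1+2\epsilon)\mathcal R_{ab}(Q^*)^{1/2}+\hat\sigma.$$

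Condition on everything except $\mathcal B_2$ and its noise. Each remaining entry belongs to $\mathcal B_2$ independently, with probability $\epsilon p_*/(1-q)\le p_*$. On this block, $W=(\epsilon p_*)^{-1}P_{\mathcal B_2}H$ thus has independent centered entries of variance at most $1/(\epsilon^2J)$. For each fixed $F$ supported on the block, outside probability $2e^{-x}$,
$$|\langle W,F\rangle|\le C_0\epsilon^{-1}\sqrt{x/J}\,\|F\|_F+CL^3p^{-1}x\|F\|_\infty.\tag{A.8}$$

Let $D$ be a projected candidate minus $\Gamma_*$, padded with zeros. Then $D\in\operatorname{conv}\mathcal K(2t_1)$ and $\|D\|_*\lesssim rL^2\tau$.

Put $\eta_k=2^kL^{-6}$. Choose an $\eta_k$-approximation of $D$ from the net in Lemma A.3, and soft-threshold its entries at $\eta_k$ to obtain $D^{(k)}$. Set $D^{(k)}=0$ once $\eta_k>2t_1\nu^2$. Each entry of $D^{(k)}$ lies between $0$ and the corresponding entry of $D$, and within $2\eta_k$ of the latter. Decompose
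$$D=(D-D^{(0)})+\sum_{k\ge0}(D^{(k)}-D^{(k+1)}).$$
Every term has Frobenius norm at most $\|D\|_F$.

The first term has entries at most $2L^{-6}$. Apply (A.8) to it, with $x$ a large absolute multiple of $\delta rm$ and a union bound over the list.

The $k$th increment has entries at most $4\eta_k$ and at most $e^{2\mathcal H(\eta_k)}$ possible values. Apply (A.8) with $x=3\mathcal H(\eta_k)\gtrsim L^3$. Both resulting series are geometric, and $\mathcal H(\eta_0)\lesssim L^{37}rm\nu^2/p\le L^{-13}rm$.

Finally, (A.2) gives $|\langle E_2,D\rangle|\lesssim L^{-3}rm/p$. Altogether, whp and for every candidate,
$$|\langle Z_2-M_0,D\rangle|\le\chi\|D\|_F+o(rm/J),\qquad\chi=C_0\epsilon^{-1}\sqrt{\delta rm/J}.$$
The error $\hat e$ of the selected candidate consequently satisfies $\hat e^2\le e_*^2+2\chi(\hat e+e_*)+o(rm/J)$. Thus $\hat e\le e_*+3\chi$. Squaring, and using $\hat\sigma=o(\chi)$ and $\delta=\epsilon^4/K^3$, proves the lemma. ∎

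### A.7 Proof of Theorem 4.1

*Proof of (4.1).* Lemma 4.2 gives $\sigma_{ij}^{-2}\le e^{67\epsilon}J_{ab}/q$. Multiply Lemma 4.5 by this bound and sum over the at most $K^2$ blocks. Lemma 4.4 applies to $Q^*$, and $\sum_an_a=m+n$. This proves (4.1).

*Proof of (4.2).* Since classes have size at least $m/(2K)$, the remainders in Lemma 4.5 sum to at most $C_0\epsilon rv_1/p$. It remains to bound $\sum\mathcal R_{ab}(Q^*)$.

Let $a$ denote row classes and $b$ column classes. Write the corresponding parts of $U,V$ as $X_aF_a$ and $X_bF_b$, so that $T_{ab}=F_a\Sigma F_b^\top$. Put
$$P_1=\sum_aF_a^\top Q_a^*F_a,\qquad P_2=\sum_bF_b^\top Q_b^*F_b.$$
Both lie strictly between $0$ and $I$, and
$$\sum\mathcal R_{ab}(Q^*)=\|\Sigma\|_F^2-\operatorname{tr}(P_1\Sigma P_2\Sigma).\tag{A.9}$$

Set $G_b=\Sigma F_b^\top Q_b^*F_b\Sigma$, $G=\sum_bG_b$ and $\Gamma_a=n_a^{-1}\sum_bJ_{ab}G_b\succ0$. Then $\Lambda_a(Q^*)=F_a\Gamma_aF_a^\top$. For any vectors $y,h$, equation (3.2) and two applications of Cauchy–Schwarz give
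$$\begin{aligned}y^\top F_a^\top(I-Q_a^*)F_ay&\le|F_a(y-Gh)|^2+h^\top G\Gamma_a^{-1}Gh\\&\le|F_a(y-Gh)|^2+\sum_b\frac{n_a}{J_{ab}}\,h^\top G_bh.\end{aligned}\tag{A.10}$$
Let $u_1=\max_b\sum_an_a/J_{ab}$. Summing over $a$ and minimizing over $h$ gives
$$I-P_1\preceq(I+\Sigma P_2\Sigma/u_1)^{-1}.$$
The symmetric inequality holds with $u_2=\max_a\sum_bn_b/J_{ab}$.

Apply Lemma 4.4 with one class on each side, sizes $u_1,u_2$, $J=1$ and $T=\Sigma$. It bounds (A.9) by $r(u_1+u_2)\le e^{67\epsilon}r(v_1+v_2)/q$. This proves (4.2).

*Proof of (4.3).* Taking $Gh=y$ in the first line of (A.10) gives $F_a^\top(I-Q_a^*)F_a\preceq\Gamma_a^{-1}$. We have $Q_b^*\succeq\delta I/2$, $J_{ab}\gtrsim p/L^2$ and $d_r\ge L^4\tau$. Hence $\|\Gamma_a^{-1}\|\lesssim L^{-6}$. The same holds on the column side.

The ratios between the $J_{ab}$ are $O(L^4)$, so
$$\sum_bJ_{ab}F_b^\top Q_b^*F_b\succeq(1-o(1))\sum_bJ_{ab}F_b^\top F_b.$$
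It follows that
$$\operatorname{tr}\big(\Sigma(I-P_1)\Sigma\big)\le(1+o(1))\sum_an_a\operatorname{tr}\Big[\Big(\sum_bJ_{ab}F_b^\top F_b\Big)^{-1}\Big].$$
The quantity (A.9) is at most this trace plus its column analogue. By Lemma 4.2, their sum is at most $(1+C_0\epsilon)\mathcal G/p$. ∎

### A.8 Proof of Theorem 4.2

Let $U,V$ consist of the first $r$ discrete cosine vectors, which are $2$-incoherent. The space
$$\{AV^\top+UB^\top:\ U^\top A=0,\ V^\top B=0\}$$
has dimension $d=r(m+n-2r)$. Let $\theta$ be coordinates in a $\|\cdot\|_\sigma$-orthonormal basis. Restrict $\theta$ to $[-h,h]^d$ with $h=\pi/\sqrt{\epsilon p}$. On this cube, $\|A\|_F+\|B\|_F\lesssim m$.

With $s=m^3$, put
$$M(\theta)=s(U+A/s)(V+B/s)^\top.$$
For large $m$ this matrix has rank $r$, is $3$-incoherent, and has norm at most $m^4$. The term $AB^\top/s$ and its partial derivatives are $o(1)$ in $\|\cdot\|_\sigma$. The Fisher information for each coordinate is therefore $(1+o(1))p$.

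Give the coordinates independent priors with density $h^{-1}\cos^2(\pi x/2h)$, whose Fisher information is $\epsilon p$. The van Trees inequality (Gill and Levit, 1995) bounds each coordinate's Bayes risk below by the reciprocal of the sum of these two informations. Thus every estimator $\hat\theta$ satisfies
$$\mathbb E|\hat\theta-\theta|^2\ge\frac d{(1+\epsilon+o(1))p}\ge(1-\epsilon)\frac dp.$$

Take $\hat\theta$ to be the $\|\cdot\|_\sigma$-projection of $\widehat M-sUV^\top$ onto the cube. Then
$$|\hat\theta-\theta|\le\|\widehat M-M(\theta)\|_\sigma+o(1),\qquad|\hat\theta-\theta|^2\le\frac{4\pi^2d}{\epsilon p}.$$
Hence $|\hat\theta-\theta|^2\ge(1-2\epsilon)d/p$ with probability at least $\epsilon^2/(4\pi^2)$ under the prior. The same then holds for some fixed $\theta$. Since $d=(1-o(1))r(m+n)$, the theorem follows. ∎
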